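# A smoothing Newton method for monotone second-order cone complementarity problems that need not be solvable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, He, Dong, Fang and Zhou proved that their smoothing Newton method for the second-order cone complementarity problem (SOCCP) has bounded iterates when the map $F$ is continuously differentiable and monotone and the solution set is nonempty and bounded. We keep the assumptions on $F$ and drop those on the solution set. We show that the unchanged method always minimizes the natural residual globally. Its iterates, multiplied by the smoothing parameter, always converge, and a nonzero limit is a certificate of infeasibility. If $F'$ is Lipschitz continuous, the norm of the smoothed system is $O(k^{-1/5})$ after $k$ iterations, and $O(k^{-1/3})$ for solvable problems. An example shows that the iterates may diverge although a solution exists. With one more linear system per iteration we obtain a sequence that converges if and only if the natural residual attains its minimum. For a solvable problem its limit is the least-norm solution. Quadratic convergence is retained under the original local assumptions.

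**Keywords:** second-order cone complementarity problem, smoothing Newton method, infeasibility, global convergence, iteration bound

**MSC 2020:** 90C33, 65K15, 47H05

## 1. Introduction

Let $\mathcal K\subset\mathbb R^n$ be a product of $m$ second-order cones $\{(x_1,\bar x):x_1\ge\|\bar x\|\}$, and let $\mathcal C=\{(x,y)\in\mathcal K\times\mathcal K:x^{T}y=0\}$. The SOCCP is to

$$\text{find }x\in\mathbb R^n\text{ such that }(x,F(x))\in\mathcal C.\tag{1.1}$$

Throughout the paper, $F:\mathbb R^n\to\mathbb R^n$ is **continuously differentiable and monotone**. The solution set $S$ consists of the zeros of the natural residual

$$N(x)=x+F(x)-|x-F(x)|,$$

where $|\cdot|$ is the absolute value associated with $\mathcal K$.

Building on Qi, Sun and Zhou [17], Tang et al. [20] applied Newton's method to a smoothed system $H(z)=0$ in the variables $z=(\mu,x,y)$. Their method is Algorithm 3.1 below, and their main result is as follows.

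**Theorem 1.1** ([20, Theorems 4.2 and 4.5]). *The iterates of Algorithm 3.1 satisfy $\|H(z^k)\|\to0$, and each accumulation point gives a solution of (1.1). If $S$ is nonempty and bounded, the iterates are bounded. If $z^*=(0,x^*,y^*)$ is an accumulation point, all matrices in the Clarke Jacobian $\partial H(z^*)$ are nonsingular, and $F'$ is Lipschitz continuous near $x^*$, then $z^k\to z^*$ Q-quadratically.*

The conclusion $\|H(z^k)\|\to0$ holds for infeasible problems too, so it does not by itself say that anything has been solved. When $S$ is empty or unbounded there may be no accumulation point, and the theorem gives no further information.

For other smoothing and regularization methods, boundedness of $S$ has been removed. See Sun [19] and Huang [10] for the orthant, and Huang, Hu and Han [11] for symmetric cones. Their convergence results need a solution to exist. Dai, Diao, Liu and Zhang [7] recently proved polynomial complexity for a path-following smoothing Newton method for symmetric cone programs.

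Unsolvable problems have been treated by different methods. Homogeneous interior-point models [1], [21] detect infeasibility. So does Douglas–Rachford splitting [2], [13], through Pazy's minimal displacement vector [16], and so does the proximal semismooth method [12] for quadratic programs. Bauschke, Hare and Moursi [3] defined generalized solutions of monotone inclusions by a minimal shift. Algorithms for such nearest solvable problems have been analyzed in convex optimization [4], [6], [8]. We know of no corresponding theorem for a smoothing Newton method with a general monotone map.

We prove the following without assumptions on $S$.

(a) For Algorithm 3.1, $\|N(x^k)\|\to\inf_x\|N(x)\|$. In particular, $N(x^k)\to0$ for every feasible problem.

(b) The sequence $\mu_k(x^k,y^k)$ converges. The norm of its limit is the distance from the graph of $F$ to $\mathcal K\times\mathcal K$, and a nonzero limit certifies infeasibility.

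(c) If $F'$ is Lipschitz continuous, then $\|H(z^k)\|=O(k^{-1/5})$, and $\|H(z^k)\|=O(k^{-1/3})$ when $S\ne\emptyset$. No bound on the inverse Jacobians is assumed.

(d) An extension with at most two linear systems per iteration produces a sequence that converges if and only if $\|N\|$ has a minimizer. The limit is then a minimizer. Under the local assumptions of Theorem 1.1, this sequence eventually coincides with $\{x^k\}$.

Statements (a)–(c) concern the algorithm of [20] exactly as published. They rest on the observation that its smoothing function is, up to $O(\mu)$, Browder's regularization [5] of a nonexpansive map. We do not weaken the local assumptions of Theorem 1.1. Nor does (c) compete with the bounds of path-following methods on solvable linear problems.

Section 2 collects the required estimates, and Section 3 states the algorithms. The main theorems are proved in Section 4. Section 5 gives two examples, and Section 6 concludes. All norms are Euclidean or induced by the Euclidean norm, and $\Gamma$ denotes the graph of $F$.

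## 2. Preliminaries and properties of the smoothing function

We use standard facts about Euclidean Jordan algebras [9]. The product is $x\circ y=(x^Ty,\ x_1\bar y+y_1\bar x)$ on each block. Its identity $\mathbf e$ has norm $\sqrt m$, and $\|x^2\|\le\sqrt2\|x\|^2$. Every $w$ has a spectral decomposition $w=\sum_i\lambda_ic_i$ with orthogonal idempotents summing to $\mathbf e$, and functions of $w$ act on the $\lambda_i$.

Let $w_\pm$ be the projections of $\pm w$ onto $\mathcal K$. Then $w=w_+-w_-$, $|w|=w_++w_-$ and $(w_+,w_-)\in\mathcal C$. The map $w\mapsto|w|$ is nonexpansive and preserves norms. Moreover, $(x,y)\in\mathcal C$ if and only if $x+y=|x-y|$.

For $a\in\operatorname{int}\mathcal K$, the quadratic representation $P$ of $\sqrt a$ is symmetric and positive definite. It satisfies $P\mathbf e=a$ and $(Ph)^{-1}=P^{-1}h^{-1}$ for invertible $h$.

For $\mu>0$ put $g(\mu,w)=\sqrt{w^2+4\mu^2\mathbf e}$. The spectral decomposition gives

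$$\|g(\mu,w)-|w|\|\le2\mu\sqrt m,\qquad\|\partial_\mu g(\mu,w)\|\le2\sqrt m.\tag{2.1}$$

The first lemma bounds the linearization error of $g$ by a quadratic form that monotonicity will control. It is in the spirit of self-concordance [15].

**Lemma 2.1.** *Let $D=\partial_wg(\mu,w)$ and $E(h)=\|h\|^2-\|Dh\|^2$. Then $\|D\|\le1$ and $E(w)\le4\mu^2m$. If $\mu'>0$ and $h=w'-(\mu'/\mu)w$ satisfies $\|h\|\le\mu'$, then*

$$\|g(\mu',w')-g(\mu,w)-g'(\mu,w)(\mu'-\mu,w'-w)\|\le 2E(h)/\mu'.\tag{2.2}$$

*Proof.* Put $g_1=g(1,\cdot)$ and $\xi=w/\mu$, so that $g(\mu,w)=\mu g_1(\xi)$ and $D=g_1'(\xi)$. For a vector $\eta$, define $a(s)$ and $b(s)$ by

$$a+b=g_1(\xi+s\eta),\qquad a-b=\xi+s\eta.$$

Then $a\in\operatorname{int}\mathcal K$ and $b=a^{-1}$. Fix $s$, let $P$ be the quadratic representation of $\sqrt{a(s)}$, and write $a'=P\omega$. Expanding the inverse of $P(\mathbf e+\cdot)$ to second order gives

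$$b'=-P^{-1}\omega,\qquad b''=P^{-1}(2\omega^2-P^{-1}a'').$$

Hence

$$E_s:=\|\eta\|^2-\|(a+b)'\|^2=-4\langle a',b'\rangle=4\|\omega\|^2\ge0,$$

which proves $\|D\|\le1$. Since $a''=b''$, we also have $(P+P^{-1})a''=2\omega^2$. As $P+P^{-1}\succeq2I$,

$$\|(a+b)''\|\le2\|\omega^2\|\le E_s.$$

Suppose $\|\eta\|\le1$. Then $|dE_s/ds|\le2\|\eta\|E_s\le2E_s$, so $E_s\le \exp(2s)E(\eta)$. Taylor's formula yields

$$\|g_1(\xi+\eta)-g_1(\xi)-D\eta\|\le E(\eta)\int_0^1(1-s)\exp(2s)\,ds\le2E(\eta).$$

By homogeneity, the left side of (2.2) is $\mu'$ times the left side of this inequality with $\eta=h/\mu'$. This proves (2.2).

Finally, $Dw=\sum_i\lambda_i^2(\lambda_i^2+4\mu^2)^{-1/2}c_i$. Therefore

$$E(w)=\sum_i\frac{4\mu^2\lambda_i^2}{\lambda_i^2+4\mu^2}\|c_i\|^2\le4\mu^2m.\qquad\square$$

By Minty's theorem [14], $x\mapsto u=x+F(x)$ is a homeomorphism of $\mathbb R^n$. By monotonicity, both $(x,F(x))$ and $x-F(x)$ are nonexpansive functions of $u$. Define

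$$T(u)=|x-F(x)|,\qquad G(u)=u-T(u)=N(x).$$

Then $T$ is nonexpansive and $G$ is monotone. The next lemma is a version, allowing errors, of classical results of Browder [5], Pazy [16] and Reich [18].

**Lemma 2.2.** *There is exactly one $v\in\operatorname{cl}G(\mathbb R^n)$ such that*

$$\langle v,G(u)-v\rangle\ge0\quad\text{for all }u.\tag{2.3}$$

*It is the unique element of least norm in $\operatorname{cl}G(\mathbb R^n)$. Let $U=G^{-1}(v)$, let $0<\lambda_k\to0$, and put $f^k=G(u^k)+\lambda_ku^k$.*

(i) *If $f^k\to0$, then $G(u^k)\to v$.*

(ii) *If $\bar u\in U$, then $\|G(u)-v\|\le\|G(u)+\lambda u\|+\lambda\|\bar u\|$ for all $u$ and $\lambda>0$.*

(iii) *If $f^k\to v$, then $G(u^k)\to v$. If in addition $U=\emptyset$, then $\|u^k\|\to\infty$.*

(iv) *The set $U$ is closed and convex. If $U\neq\emptyset$ and $f^k-v=o(\lambda_k)$, then $u^k$ converges to the least-norm element of $U$.*

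*Proof.* For any $u,u'$ and $\lambda>0$, set $b=G(u)+\lambda u-\lambda u'$. Monotonicity gives

$$\langle G(u)-G(u'),\,G(u)-b\rangle\le0.\tag{2.4}$$

Sequences with $f^k=0$ exist, because $T/(1+\lambda_k)$ is a contraction. If $f^k\to0$, then (2.4) shows that $G(u^k)$ is bounded and that each accumulation point satisfies (2.3). Two points $v,v'$ of $\operatorname{cl}G(\mathbb R^n)$ satisfying (2.3) obey $\langle v,v'-v\rangle\ge0$ and $\langle v',v-v'\rangle\ge0$, so they coincide. Also, (2.3) implies $\|G(u)\|^2\ge\|v\|^2+\|G(u)-v\|^2$. This proves the opening assertions and (i).

Taking $u'=\bar u$ in (2.4) and using (2.3), we get

$$\|G(u)-v\|^2\le\langle G(u)-v,b-v\rangle\le\|G(u)-v\|\,\|b\|,$$

which gives (ii).

For (iii), apply (i) with $T+v$ in place of $T$. Any accumulation point of $u^k$ then belongs to $U$.

The set $U$ is the fixed point set of the nonexpansive map $T+v$, so it is closed and convex. Let $\bar u$ be its least-norm element. Under the hypothesis of (iv), monotonicity gives $\langle u^k+o(1),u^k-\bar u\rangle\le0$. Thus $u^k$ is bounded. Each accumulation point lies in $U$ and has norm at most $\|\bar u\|$, so it equals $\bar u$. $\square$

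The set of global minimizers of $\|N\|$ is therefore

$$S^*=\{x:N(x)=v\}=\{x:(x-v/2,\ F(x)-v/2)\in\mathcal C\}.$$

If $S^*\ne\emptyset$, let $x^\dagger$ be its unique element minimizing $\|x+F(x)\|$. If $S\ne\emptyset$, then $v=0$, $S^*=S$, and $x^\dagger$ is the solution minimizing $\|x\|^2+\|F(x)\|^2$.

**Lemma 2.3.** *Let $\mu>0$, $p>|q|$ and $|q|\le1$. Define*

$$\psi(x,y)=p(x+y)-g(\mu,q(x-y)),\qquad A(u)=pu-|q|T(u)=|q|G(u)+(p-|q|)u.$$

*For any $x,y,x'$ and $u=x+F(x)$, the following statements hold.*

(i) $\|A(u)-\psi(x,y)\|\le(p+|q|)\|F(x)-y\|+2\mu\sqrt m$.

(ii) $\|(x,F(x))\|\le3\|(x',F(x'))\|+\big(\|A(u)\|+\|N(x')\|\big)/(p-|q|)$.

(iii) *Suppose $F'(x)\Delta x-\Delta y=f_0$ and $\psi'(x,y)(\Delta x,\Delta y)=f_1$. Put*

$$\Delta u=\Delta x+F'(x)\Delta x,\quad\Delta w=\Delta x-F'(x)\Delta x,\quad\varrho=\|f_1\|+(p+|q|)\|f_0\|.$$

*With $E$ taken at $(\mu,q(x-y))$,*

$$\|\Delta w\|\le\|\Delta u\|\le\frac{\varrho}{p-|q|},\qquad E(q\Delta w)\le\frac{2p\varrho^2}{p-|q|}.$$

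*In particular, the Jacobian of $(x,y)\mapsto(F(x)-y,\psi(x,y))$ is nonsingular.*

*Proof.* Part (i) follows from (2.1), since $\psi$ is $(p+|q|)$-Lipschitz in $y$.

For (ii), let $u'=x'+F(x')$. Then

$$(p-|q|)\|u-u'\|\le\|A(u)-A(u')\|\le\|A(u)\|+\|N(x')\|+(p-|q|)\|u'\|.$$

Now use $\|(x,F(x))-(x',F(x'))\|\le\|u-u'\|$ and $\|u'\|\le\sqrt2\|(x',F(x'))\|$.

For (iii), monotonicity gives $\|\Delta w\|\le\|\Delta u\|$. Eliminating $\Delta y$ gives

$$p\Delta u-qD\Delta w=f:=f_1+(pI+qD)f_0,\qquad\|f\|\le\varrho.$$

Hence $(p-|q|)\|\Delta u\|\le\varrho$, and

$$E(q\Delta w)\le\|p\Delta u\|^2-\|p\Delta u-f\|^2\le2p\varrho\|\Delta u\|.\qquad\square$$

## 3. Description of the algorithms

Let $p(\mu)=\cos\mu+\sin\mu$ and $q(\mu)=\cos\mu-\sin\mu$. The functions used in [20] are

$$\varphi(\mu,x,y)=p(\mu)(x+y)-g\big(\mu,q(\mu)(x-y)\big),\qquad H(z)=\big(\mu,\ F(x)-y,\ \varphi(\mu,x,y)\big).$$

We omit the stopping test and write $r_k=\|H(z^k)\|$.

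**Algorithm 3.1** ([20]).

*Step 0.* Choose $\delta,\sigma\in(0,1)$ and $z^0=(\mu_0,x^0,y^0)$ with $0<\mu_0<\pi/2$. Choose $\tau\in(0,1)$ with $\gamma:=\mu_0\tau<1/2$ and $\tau r_0<1$. Put $\sigma'=\sigma(1-2\gamma)$ and $k=0$.

*Step 1.* Put $\hat\mu_k=\gamma r_k\min\{1,r_k\}$ and solve $H'(z^k)\Delta z^k=-H(z^k)+(\hat\mu_k,0,0)$.

*Step 2.* Let $\alpha_k$ be the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ with $\|H(z^k+\alpha\Delta z^k)\|^2\le(1-\sigma'\alpha)r_k^2$.

*Step 3.* Put $z^{k+1}=z^k+\alpha_k\Delta z^k$, increase $k$, and return to Step 1.

We have $p+|q|\le2$ and $p-|q|=2\min\{\sin\mu,\cos\mu\}$. Fix $\kappa>0$, depending only on $\mu_0$, such that $p-|q|\ge\kappa\mu$ on $(0,\mu_0]$.

Put $u^k=x^k+F(x^k)$, and let $A_k$ be the map of Lemma 2.3 for the parameters $\mu_k,p(\mu_k),q(\mu_k)$. Whenever $0<\mu_k\le\mu_0$, that lemma gives, for every $x'$,

$$\|A_k(u^k)\|\le3r_k+2\mu_k\sqrt m,\tag{3.1}$$

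$$\|(x^k,F(x^k))\|\le3\|(x',F(x'))\|+\frac{3r_k+2\mu_k\sqrt m+\|N(x')\|}{\kappa\mu_k}.\tag{3.2}$$

The next lemma is contained in [20]. We include a proof because its steps are used again.

**Lemma 3.1.** *Algorithm 3.1 is well defined, $r_k\downarrow0$, and*

$$0<\gamma\tau r_k^2\le\hat\mu_k\le\mu_{k+1}\le\mu_k\le r_k.\tag{3.3}$$

*Proof.* We have $\hat\mu_0<\mu_0$. Suppose $0<\hat\mu_k\le\mu_k\le\mu_0$. Step 1 is solvable by Lemma 2.3(iii). Put

$$R_k(\alpha)=H(z^k+\alpha\Delta z^k)-H(z^k)-\alpha H'(z^k)\Delta z^k,\qquad\chi=1-\gamma-\sigma'>0.$$

Since $\|H(z^k+\alpha\Delta z^k)\|\le(1-\alpha+\alpha\gamma)r_k+\|R_k(\alpha)\|$, a step $\alpha\in(0,1]$ is accepted whenever

$$\|R_k(\alpha)\|\le\chi\alpha r_k.\tag{3.4}$$

This holds for small $\alpha$. Then $\mu_{k+1}\in[\hat\mu_k,\mu_k]$ and $\hat\mu_{k+1}\le\hat\mu_k$. Induction and $r_k<1/\tau$ give (3.3).

If $\inf r_k>0$, then $\inf\mu_k>0$, and $z^k$ is bounded by (3.2). The directions are then bounded, and the trial points lie in a compact set on which $H'$ is uniformly continuous. Thus (3.4) holds on an interval $(0,\bar\alpha]$ independent of $k$. Step 2 then forces $r_k\to0$, a contradiction. $\square$

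Example 5.2 will show that $x^k$ can diverge even when $S\ne\emptyset$. To obtain a convergent sequence, we use $N(x^k)$ as an estimate of $v$ and solve a shifted problem alongside. Its regularization parameter is chosen much larger than the error of that estimate. For $t>0$ and $d\in\mathbb R^n$, let

$$\Phi_{t,d}(\xi,\eta)=\big(F(\xi)-\eta,\ (1+t)(\xi+\eta)-g(t^2,\xi-\eta)-d\big).$$

**Algorithm 3.2.** Run Algorithm 3.1. Initialize $\zeta=(\xi,\eta)=(x^0,y^0)$, $t=\sqrt{r_0}$, $d=N(x^0)$, $\hat\xi=x^0$ and $\hat t=0$. At each iteration $k$, also perform the following steps.

*Step A.* If $\|\Phi_{t,d}(\zeta)\|\le t^2$, call the current *stage* complete. Set $(\hat\xi,\hat t)=(\xi,t)$, then set $(t,d)=(\sqrt{r_k},N(x^k))$, and go to Step C.

*Step B.* Solve $\Phi_{t,d}'(\zeta)\Delta\zeta=-\Phi_{t,d}(\zeta)$. Replace $\zeta$ by $\zeta+\alpha\Delta\zeta$, where $\alpha$ is the largest element of $\{1,\delta,\delta^2,\dots\}$ with

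$$\|\Phi_{t,d}(\zeta+\alpha\Delta\zeta)\|\le(1-\sigma\alpha)\|\Phi_{t,d}(\zeta)\|.$$

*Step C.* Output $\tilde x^k=x^k$ if $\|x^k-\hat\xi\|\le\sqrt{\hat t}$, and $\tilde x^k=\hat\xi$ otherwise.

**Lemma 3.2.** *Algorithm 3.2 is well defined, and every stage is completed after finitely many iterations.*

*Proof.* Apply Lemma 2.3 with $(p,q,\mu)=(1+t,1,t^2)$. It shows that $\Phi_{t,d}'$ is nonsingular and that $\|\Phi_{t,d}\|$ has bounded level sets. During a stage, $t$ and $d$ are fixed and the residual exceeds $t^2$. The compactness argument of Lemma 3.1 bounds the step sizes away from zero, so the stage ends. $\square$

## 4. Convergence analysis

We first identify what the unchanged algorithm computes.

**Theorem 4.1** (Global convergence without solvability). *For every admissible starting point and choice of parameters, the iterates of Algorithm 3.1 have the following properties.*

(i) *$N(x^k)\to v$. In particular, $\|N(x^k)\|\to\inf_x\|N(x)\|$.*

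(ii) *The sequence $\mu_k(x^k,y^k)$ converges to a pair $(X,Y)\in\mathcal C$ that depends only on $F$ and $\mathcal K$. It satisfies $X+Y=-v/2$ and*

$$\langle X,F(x)\rangle+\langle Y,x\rangle\le-\|(X,Y)\|^2\quad\text{for all }x\in\mathbb R^n,\tag{4.1}$$

$$\operatorname{dist}\big((x^k+Y,\ F(x^k)+X),\ \mathcal C\big)\to0,\tag{4.2}$$

$$\|(X,Y)\|=\operatorname{dist}(\Gamma,\mathcal K\times\mathcal K)=\operatorname{dist}(\Gamma,\mathcal C)=\|v\|/2.\tag{4.3}$$

(iii) *If $\bar x\in S^*$ and $\mu_k\le\pi/6$, then*

$$\|N(x^k)-v\|\le9r_k+6\mu_k\big(\sqrt m+\|\bar x+F(\bar x)\|\big).$$

*Proof.* Write $p_k=p(\mu_k)$ and $q_k=q(\mu_k)$. Consider $k$ with $\mu_k\le\pi/6$, so that $q_k>1/3$. With $\lambda_k=2\sin\mu_k/q_k\le6\mu_k$, inequality (3.1) gives

$$\|G(u^k)+\lambda_ku^k\|\le9r_k+6\mu_k\sqrt m\to0.\tag{4.4}$$

Parts (i) and (iii) now follow from Lemma 2.2(i) and (ii).

For (ii), put $w^k=x^k-F(x^k)$. By (4.4) and (i), $\lambda_ku^k\to-v$. Since $\lambda_k/\mu_k\to2$ and $|w^k|=u^k-G(u^k)$, we obtain

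$$\mu_ku^k\to-v/2,\qquad\mu_k|w^k|\to-v/2.$$

Hence $\mu_k(x^k,F(x^k))$ is bounded. Let $(X,Y)$ be its limit along a subsequence. Then $X+Y=-v/2=|X-Y|$. It follows that $(X,Y)\in\mathcal C$ and $\|(X,Y)\|=\|v\|/2$. Along the subsequence, $\mu_kw^k_+\to X$ and $\mu_kw^k_-\to Y$.

For any $x$, monotonicity gives

$$\langle x^k,F(x)\rangle+\langle F(x^k),x\rangle\le\langle x^k,F(x^k)\rangle+\langle x,F(x)\rangle.$$

Here

$$4\langle x^k,F(x^k)\rangle=\|u^k\|^2-\|w^k\|^2=\langle G(u^k),\,u^k+|w^k|\rangle.$$

After multiplication by $\mu_k$, the right side of the inequality tends to $-\|v\|^2/4$. This proves (4.1).

Next put $\theta_k=q_k/p_k$. By (3.1), $u^k=\theta_k|w^k|+o(1)$. Therefore

$$(x^k,F(x^k))=\frac{1+\theta_k}2\,(w^k_+,w^k_-)-\frac{1-\theta_k}2\,(w^k_-,w^k_+)+o(1).$$

The first term belongs to $\mathcal C$. The second, without its sign, tends to $(Y,X)$, because $(1-\theta_k)/(2\mu_k)\to1$. Thus (4.2) holds along the subsequence.

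Let $(X',Y')$ be another subsequential limit, from this run or any other. It lies in $\mathcal K\times\mathcal K$, satisfies (4.1), and has norm $\|v\|/2$. Along the subsequence defining $(X,Y)$,

$$0\le\liminf\big[\langle X',F(x^k)+X\rangle+\langle Y',x^k+Y\rangle\big]\le\langle(X',Y'),(X,Y)\rangle-\|(X',Y')\|^2.$$

The two pairs have equal norms, so they coincide. Hence the whole sequence converges and (4.2) holds. We may replace $F(x^k)$ by $y^k$ in the limit, since $\|F(x^k)-y^k\|\le r_k$.

Finally, for $a,b\in\mathcal K$, inequality (4.1) gives

$$\|(X,Y)\|^2\le\langle X,b-F(x)\rangle+\langle Y,a-x\rangle.$$

Thus $\|(X,Y)\|\le\operatorname{dist}(\Gamma,\mathcal K\times\mathcal K)\le\operatorname{dist}(\Gamma,\mathcal C)$. The last distance is at most $\|(X,Y)\|$ by (4.2). This proves (4.3). $\square$

If $x\in\mathcal K$ and $F(x)\in\mathcal K$, the left side of (4.1) is nonnegative. A nonzero limit $(X,Y)$ therefore proves infeasibility, and it separates $\Gamma$ from $\mathcal K\times\mathcal K$ with the largest possible margin. If the limit is zero, then $N(x^k)\to0$.

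We turn to the rate. In Lemma 4.2 and Theorem 4.3, the letters $c$ and $C$ denote positive constants depending only on $\delta,\sigma,\mu_0,\tau$. The starting point enters only through the requirement $\tau r_0<1$.

**Lemma 4.2.** *Suppose $F'$ is Lipschitz continuous with constant $L$. Then*

$$\alpha_k\ge\frac{c\,r_k}{(1+L)B_k^2},\qquad\text{where }B_k=\frac{r_k}{\mu_k}+\|(x^k,y^k)\|+\sqrt m.$$

*Proof.* We drop the index $k$. Note that $B\ge1$, $r\le\mu B$ and $|\Delta\mu|\le\mu<\pi/2$. Take $D$ and $E$ at $(\mu,W_0)$, where $W_0=q(x-y)$. By (2.1),

$$\|\partial_\mu\varphi\|=\|q(x+y)-\partial_\mu g+pD(x-y)\|\le CB.$$

The Newton equation has the form in Lemma 2.3(iii), with $f_0=y-F(x)$ and $f_1=-\varphi-\Delta\mu\,\partial_\mu\varphi$. Thus $\varrho\le C\mu B$, and

$$\|\Delta w\|+\|\Delta x\|+\|\Delta y\|\le CB,\qquad E(q\Delta w)\le C\mu B^2.\tag{4.5}$$

For $0<\alpha\le1/2$, put

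$$\mu_\alpha=\mu+\alpha\Delta\mu\in[\mu/2,\mu],\qquad W_\alpha=q(\mu_\alpha)\big(x-y+\alpha(\Delta x-\Delta y)\big).$$

The derivative of $W_\alpha$ at zero is $\dot W=q\Delta w+qf_0-p\,\Delta\mu\,(x-y)$. Consequently,

$$\|\dot W-q\Delta w\|\le C\mu B,\qquad\|W_\alpha-W_0-\alpha\dot W\|\le C\alpha^2\mu B.\tag{4.6}$$

Likewise, $p(\mu_\alpha)(x+y+\alpha(\Delta x+\Delta y))$ differs from its linearization by at most $C\alpha^2\mu B$.

Let $h=W_\alpha-(\mu_\alpha/\mu)W_0$. By (4.6),

$$\big\|h-\alpha q\Delta w+\alpha(\Delta\mu/\mu)W_0\big\|\le C\alpha\mu B.$$

The function $\sqrt E$ is a seminorm bounded by the Euclidean norm, and $E(W_0)\le4\mu^2m$. Together with (4.5), this gives

$$\|h\|\le C\alpha B,\qquad E(h)\le C\alpha^2\mu B^2.$$

If $\alpha\le c\mu/B$ with $c$ small enough, then $\alpha\le1/2$ and $\|h\|\le\mu_\alpha$. Lemma 2.1 and (4.6) then bound the linearization error of $\alpha\mapsto g(\mu_\alpha,W_\alpha)$ by $C\alpha^2B^2$. The linearization error of $F$ is at most $L\alpha^2\|\Delta x\|^2/2$. Hence

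$$\|R_k(\alpha)\|\le C(1+L)\alpha^2B^2\quad\text{for }0<\alpha\le c\mu/B.$$

Since $r/B^2\le\mu/B$, condition (3.4) holds for all $\alpha\le cr/((1+L)B^2)$, after decreasing $c$. Backtracking loses at most the factor $\delta$. $\square$

**Theorem 4.3** (Iteration bounds). *Suppose $F'$ is Lipschitz continuous with constant $L$, and let $0<\varepsilon\le1$.*

(i) *For every $x'\in\mathbb R^n$, Algorithm 3.1 satisfies $r_k\le\varepsilon$ whenever*

$$k\ge\frac{C(1+L)}{\varepsilon}\left(\sqrt m+\|(x',F(x'))\|+\frac1\varepsilon+\frac{\|N(x')\|}{\varepsilon^2}\right)^2.$$

*Thus $r_k=O(k^{-1/5})$ in all cases. If $S^*\ne\emptyset$, then $\|N(x^k)-v\|=O(k^{-1/5})$. If $S\ne\emptyset$, then both $r_k$ and $\|N(x^k)\|$ are $O(k^{-1/3})$.*

(ii) *Let $R>0$. Within $C(1+L)\varepsilon^{-1}(\sqrt m+R+\varepsilon^{-1})^2$ iterations, either $\|N(x^k)\|\le C(\sqrt m+R)\varepsilon$, or*

$$\|(x^k,F(x^k))\|>3R+\frac{3r_k+2\mu_k\sqrt m}{\kappa\mu_k}.\tag{4.7}$$

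*In the second case, (1.1) has no solution with $\|(x,F(x))\|\le R$.*

*Proof.* Step 2 implies $r_{k+1}\le(1-\sigma'\alpha_k/2)r_k$. Lemma 4.2 therefore gives

$$\frac1{r_{k+1}}\ge\frac1{r_k}+\frac{c}{(1+L)B_k^2}.\tag{4.8}$$

By (3.2) and (3.3),

$$B_k\le C\left(\sqrt m+\|(x',F(x'))\|+\frac1{r_k}+\frac{\|N(x')\|}{r_k^2}\right).$$

Summing (4.8) while $r_k>\varepsilon$ proves the bound in (i). The stated rates follow by taking $x'\in S$ when possible and using Theorem 4.1(iii).

For (ii), inequality (3.2) shows that (4.7) excludes solutions with $\|(x,F(x))\|\le R$. As long as (4.7) fails and $r_k>\varepsilon$, we have $B_k\le C(\sqrt m+R+\varepsilon^{-1})$. By (4.8), this lasts at most the stated number of iterations.

Suppose that $r_k\le\varepsilon$ and (4.7) fails. Using $|p_k-1|+|1-|q_k||\le C\mu_k$ and (3.1), we obtain

$$\|N(x^k)\|\le\|A_k(u^k)\|+C\mu_k\|(x^k,F(x^k))\|\le C(\sqrt m+R)\varepsilon.\qquad\square$$

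The last theorem replaces the assumption that $S$ is nonempty and bounded by a condition that is necessary and sufficient for convergence.

**Theorem 4.4** (Convergence of the whole sequence). *The outputs of Algorithm 3.2 satisfy $N(\tilde x^k)\to v$, and the following statements hold.*

(i) *If $S^*\ne\emptyset$, then $\tilde x^k\to x^\dagger$. In particular, for every solvable problem the outputs converge to the solution minimizing $\|x\|^2+\|F(x)\|^2$.*

(ii) *If $S^*=\emptyset$, then $\|\tilde x^k\|\to\infty$.*

(iii) *Let $x^*\in S$ and $z^*=(0,x^*,F(x^*))$. Suppose all matrices in $\partial H(z^*)$ are nonsingular and $F'$ is Lipschitz continuous near $x^*$. Then $\tilde x^k=x^k$ for all large $k$, and $z^k\to z^*$ Q-quadratically.*

*Proof.* Let the $j$th stage have parameters $t_j=\sqrt{r_{k_j}}$ and $d^j=N(x^{k_j})$. Let $\hat\xi^j$ be its final value of $\xi$, and put $\hat u^j=\hat\xi^j+F(\hat\xi^j)$. By Lemma 3.2 there are infinitely many st, and $k_j\to\infty$. Hence $t_j\to0$, and $d^j\to v$ by Theorem 4.1(i).

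The test in Step A and Lemma 2.3(i) give

$$\|G(\hat u^j)+t_j\hat u^j-d^j\|\le(3+t_j+2\sqrt m)\,t_j^2.\tag{4.9}$$

Lemma 2.2(iii) yields $N(\hat\xi^j)\to v$. Together with Theorem 4.1(i), this proves $N(\tilde x^k)\to v$.

If $S^*=\emptyset$, Lemma 2.2(iii) also gives $\|\hat u^j\|\to\infty$, and hence $\|\hat\xi^j\|\to\infty$. If $S^*\ne\emptyset$, Theorem 4.1(iii) gives $\|d^j-v\|=O(r_{k_j})=O(t_j^2)$. In that case (4.9) becomes

$$G(\hat u^j)+t_j\hat u^j=v+O(t_j^2),\tag{4.10}$$

and Lemma 2.2(iv) gives $\hat\xi^j\to x^\dagger$. Each output is within $\sqrt{t_j}$ of the most recently completed $\hat\xi^j$. This proves (i) and (ii).

For (iii), regard $H$ as defined for all real $\mu$ by the same formula. By Clarke's inverse function theorem, $H$ has a Lipschitz continuous local inverse at $z^*$. Since $H(0,x,F(x))=(0,0,N(x))$, it follows that

$$\|x-x^*\|=O(\|N(x)\|)\quad\text{as }x\to x^*.\tag{4.11}$$

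Thus $x^*$ is isolated in $S$. But $S$ is homeomorphic to the convex set $U$, so $S=\{x^*\}$. Theorem 1.1 now gives $z^k\to z^*$ Q-quadratically.

Let $j$ be the most recently completed stage at iteration $k$, so that $k\ge k_j$. By (4.11) and Theorem 4.1(iii), $\|x^k-x^*\|=O(r_k)=O(t_j^2)$. By (4.10) and (4.11), $\|\hat\xi^j-x^*\|=O(t_j)$. Therefore $\|x^k-\hat\xi^j\|\le\sqrt{t_j}$ for all large $k$, and Step C outputs $x^k$. $\square$

## 5. Examples

The following examples, both verified analytically, show limits on what can be proved for Algorithm 3.1.

### 5.1. The rate need not be linear

Let $\mathcal K=\mathbb R_+$, $F\equiv-1$ and $y^0=-1$, so that $y^k=-1$ for all $k$. Here $v=-2$, $(X,Y)=(1,0)$, $S^*=[-1,\infty)$ and $x^\dagger=1$. The test $\|H(z^k)\|\le\varepsilon$ of [20] is eventually passed, although the problem is infeasible. Theorems 4.1 and 4.4 give $\mu_kx^k\to1$ and $\tilde x^k\to1$.

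As $\mu\to0$ with $\mu x\to1$, we have $\varphi=2(x\sin\mu-\cos\mu)-\vartheta$, where $\vartheta=O(\mu^3)$, $\partial_x\vartheta=O(\mu^4)$ and $\partial_\mu\vartheta=O(\mu^2)$. Hence $\mu_kx^k=1+O(r_k)$, and the Newton equation gives $\mu_k\Delta x^k+x^k\Delta\mu_k=O(r_k)$. Consequently,

$$\mu_{k+1}x^{k+1}-\mu_kx^k=-(\alpha_k\Delta\mu_k/\mu_k)^2+O(r_k).$$

The left side is $O(r_k)$, and $r_k=O(\sqrt{\mu_k})$ by (3.3). Thus $\mu_{k+1}\ge\mu_k(1-O(\mu_k^{1/4}))$, so $\mu_k^{-1/4}$ has bounded increments. It follows that $r_k\ge\mu_k\ge ck^{-4}$ for some $c>0$ and all $k\ge1$.

### 5.2. The iterates can diverge on a solvable problem

Let $\mathcal K=\mathbb R^2_+$ and $\ell(x)=x_2-2+e^{-x_1}$. Let $\Theta'(s)=e^{-1/s}$ for $s>0$ and $\Theta'(s)=0$ otherwise. The map $F_0=\nabla(\Theta\circ\ell)$ is smooth and monotone, and $F_0(0)=0$. Its Jacobian is positive definite where $\ell>0$.

Put $a^j=(j,\ 2+1/j-e^{-j})$ and $s^j=a^{j+1}-a^j$. Then

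$$F_0(a^j)=e^{-j}(-e^{-j},1),\qquad-\langle F_0(a^j),s^j\rangle\ge\frac{e^{-j}}{j(j+1)}.\tag{5.1}$$

We can prescribe any symmetric positive definite Jacobians $M_j$ at the points $a^j$ without changing the values there. To do so, set

$$F(x)=F_0(x)+\sum_j\chi_j(x-a^j)\big(M_j-F_0'(a^j)\big)(x-a^j).$$

Here $\chi_j$ is a smooth cutoff with values in $[0,1]$, equal to $1$ near zero. Taking it to be a slowly varying function of $\log\|h\|$, we can make both its support and $\sup_h\|h\|\|\nabla\chi_j(h)\|$ arbitrarily small. On the $j$th support, $F'$ is then arbitrarily close to a convex combination of $M_j$ and $F_0'(a^j)$. Thus $F$ is smooth and monotone, $F(a^j)=F_0(a^j)$, and $0\in S$.

Choose $J$ large. Start with $x^0=a^J$, $y^0=0$, $\mu_0=e^{-2J}$ and $\sigma=\tau=1/2$. We select the matrices $M_j$ inductively so that, with $j=J+k$,

$$x^k=a^j,\qquad\mu_k\le e^{-2j},\qquad\|y^k\|\le e^{-3j/2}.\tag{5.2}$$

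Under (5.2), with absolute implied constants, each component of $\varphi$ satisfies

$$\varphi_i=2y_i+O(j\mu_k),\quad\partial_{y_i}\varphi_i=2+O(\mu_k),\quad\partial_{x_i}\varphi_i=O(\mu_k),\quad\partial_\mu\varphi_i=O(j).$$

In particular, $r_k=e^{-j}(1+O(e^{-j/2}))$.

Prescribe $\Delta x=s^j$, and determine $\Delta\mu$ and $\Delta y$ from the first and third blocks of the Newton equation. Then

$$\mu_k+\Delta\mu=\gamma r_k^2\le e^{-2(j+1)},\qquad y^k+\Delta y=O(je^{-2j}).$$

The second block requires $M_js^j=y^k+\Delta y-F_0(a^j)$. By (5.1), the right side has positive inner product with $s^j$, so a symmetric positive definite solution $M_j$ exists.

The full step satisfies (5.2) for $k+1$ and reduces the squared residual by a factor close to $e^{-2}<1/2$. It is therefore accepted. Hence $\|x^k\|\to\infty$, although $0$ is a solution. On the same problem, Theorem 4.4 gives $\tilde x^k\to0$.

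## 6. Conclusions

For every continuously differentiable monotone SOCCP, the method of [20] minimizes the natural residual and determines the distance to feasibility. Its iterates need not be bounded under solvability alone. One additional Newton system per iteration yields convergence whenever a point of least residual exists, and preserves the local quadratic rate under the original assumptions. For Lipschitz continuous Jacobians we also obtained global iteration bounds. Example 5.1 rules out a linear rate in general, but we have not shown that the exponents $1/3$ and $1/5$ are optimal.
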